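# A short proof of sharp deviation bounds for quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a random vector whose moment generating function is dominated by the standard Gaussian one on a ball of radius $g$. We give a short proof of the deviation bounds of Spokoiny (2013) for $\|\xi\|^2$ and for $\|B\xi\|^2$, where $B$ is symmetric with operator norm one. Moderate and large deviations both follow by Markov's inequality from a single exponential moment bound, without truncation or slicing. The theorem for $\|\xi\|^2$ is obtained for every $g$ in a stronger form. So is the theorem for $\|B\xi\|^2$ when $g^2\ge\operatorname{tr}B^2$. For smaller $g$ we prove it with one constant replaced by a quantity of order $\operatorname{tr}B^2/g^2$, and we show by an example that a correction of this order is necessary.

*AMS Subject Classification:* Primary 60F10. Secondary 60E15.

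## 1 Introduction

This note concerns the upper tail of $\|B\xi\|^2$ for a fixed symmetric matrix $B$ and a random vector $\xi\in\mathbb R^d$. The only assumption on $\xi$ is that, for some $g>0$,
$$
\log \mathbb E\exp(\gamma^\top\xi)\le \|\gamma\|^2/2,\qquad \gamma\in\mathbb R^d,\ \|\gamma\|\le g. \tag{1.1}
$$
A typical example is the normalized score $\xi=\sum_i a_i\eta_i$ in linear regression. Here $\sum_i a_ia_i^\top=I$, and the errors $\eta_i$ are independent with $\log\mathbb Ee^{t\eta_i}\le t^2/2$ for $|t|\le g_1$. Then (1.1) holds with $g=g_1/\max_i\|a_i\|$.

The main results of Spokoiny (2013), Theorems 3.1 and 4.1 there, give Gaussian-type bounds for $\|\xi\|$ and $\|B\xi\|$ up to a critical level, and exponential bounds beyond it. Their proof represents $\exp(\mu\|B\xi\|^2/2)$ as a Gaussian average of $\exp(\gamma^\top\xi)$ over $\gamma$. For $g=\infty$ this representation suffices; see Hsu et al. (2012). For finite $g$ the average must be restricted to a ball. The loss is controlled by the fact that the median of a positive Gaussian quadratic form does not exceed its mean. This bounds only a truncated moment, so the remaining tail is cut into infinitely many slices, each with its own $\mu$.

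The later treatment in Spokoiny (2023) also uses the median inequality and slicing. Gupta et al. (2023) clip $\xi$ and estimate the Gaussian average outside the ball, losing a constant factor in the exponent. The variational arguments of Zhivotovskiy (2024) and Bahmani (2025) bound the norm of a sub-exponential vector up to constant factors. The latter paper also uses Gaussian directions projected onto a ball.

We derive both theorems from one inequality. If $B$ has operator norm one, $0<\mu<1$ and $0<\lambda\le g$, then
$$
\mathbb E\exp\bigl(\lambda\sqrt\mu\,\|B\xi\|\bigr)\le 2e^{\lambda^2/2}\det(I-\mu B^2)^{-1/2}. \tag{1.2}
$$
To prove it, we rescale a Gaussian vector to length $\lambda$, so that (1.1) always applies. The random scaling factor is then eliminated by two uses of $s^2+t^2\ge 2st$. What remains is a classical one-dimensional integral.

The closest earlier argument is that of Liu et al. (2025). Following Altschuler and Talwar (2022), they average the moment generating function uniformly over a sphere. They state their results for sub-Gaussian vectors, but their Lemma 2.1 gives (1.2) for $B=I$, even without the factor 2. Its proof uses rotation invariance, a representation by Bessel functions, and an inequality of Amos (1974) for ratios of these functions. The use of a single sphere and the isotropic form of (1.2) are thus not new. The contribution here is the elimination step, Lemma B.1, which needs no special functions and treats every $B$ at once.

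One qualification is needed. The moderate deviation bound for general $B$ is false as printed in Spokoiny (2013) when $g^2/\operatorname{tr}B^2$ is small, and the proof given there reaches a weaker bound in that case. We obtain the printed bound for $g^2\ge\operatorname{tr}B^2$, and for every $g$ a bound at least as strong as the one that proof reaches. The extensions in that paper to constraints in other norms are not considered.

Section 2 recalls the Gaussian case and states the comparison with it. Sections 3 and 4 contain the two theorems, numbered as in the original. Section 5 discusses small $g$. The proofs are in the Appendix.

## 2 Comparison with the Gaussian case

Throughout, $B$ is a symmetric $d\times d$ matrix normalized by $\lambda_{\max}(B^2)=1$, and
$$
p=\operatorname{tr}(B^2),\qquad v^2=2\operatorname{tr}(B^4),\qquad \varkappa=6.6 .
$$
Let $\varepsilon$ be a standard normal vector in $\mathbb R^d$. Diagonalizing $B$ gives
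$$
\mathbb E\exp\bigl(\mu\|B\varepsilon\|^2/2\bigr)=\det(I-\mu B^2)^{-1/2},\qquad 0<\mu<1. \tag{2.1}
$$
By Markov's inequality, $\mathbb P(\|B\varepsilon\|\ge y)\le e^{-H(\mu,y)}$ for $y>0$, where
$$
H(\mu,y)=\tfrac12\bigl\{\mu y^2+\log\det(I-\mu B^2)\bigr\}.
$$
The usual Gaussian quantile bounds come from elementary estimates of this exponent; compare Laurent and Massart (2000) and Section 2 of Spokoiny (2013). We use the following two.

**Lemma 2.1.** *Let $x>0$. Then $H(\mu,\sqrt{p+u})\ge x$ in each of the following cases:*

*(i) $B=I$, $\ u=\sqrt{\varkappa xp}\vee(\varkappa x)$ and $\mu=u/(p+u)$;*

*(ii) $u\ge(2v\sqrt x)\vee(6x)$ and $\mu=3x/u$.*

The next result says that under (1.1) the Gaussian bound remains valid, up to a factor 2, as long as $\mu y^2\le g^2$. From any such point the exponent can be continued along its tangent line.

**Theorem 2.2.** *Let $\xi$ satisfy (1.1) and let $0<\mu<1$. Then (1.2) holds for $0<\lambda\le g$. Consequently, if $y\ge y_0>0$ and $\mu y_0^2\le g^2$, then*
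$$
\mathbb P\bigl(\|B\xi\|\ge y\bigr)\le 2\exp\bigl\{-H(\mu,y_0)-\mu y_0\,(y-y_0)\bigr\}. \tag{2.2}
$$

## 3 A bound for the $\ell_2$-norm

We keep the critical values of Spokoiny (2013). Define $w_c>0$, $y_c>0$ and $m$ by
$$
\frac{w_c(1+w_c)}{\sqrt{1+w_c^2}}=\frac g{\sqrt p},\qquad y_c^2=(1+w_c^2)\,p,\qquad m=\frac{w_c^2}{1+w_c^2}. \tag{3.1}
$$
The left side of the first equation increases from $0$ to $\infty$ and is at least $w_c$. Hence $w_c$ is well defined and $w_c^2p\le g^2$. Substitution gives
$$
m y_c^2=y_c^2-p\le g^2,\qquad g-\sqrt{mp}=m y_c=\frac{g w_c}{1+w_c}. \tag{3.2}
$$
In this section $B=I$, so $p=d$. Put
$$
\mu_c=m,\qquad g_c=g-\sqrt{\mu_cp},\qquad x_c=H(\mu_c,y_c)=\frac p2\bigl[w_c^2-\log(1+w_c^2)\bigr].
$$

**Theorem 3.1.** *Let $\xi\in\mathbb R^p$ satisfy (1.1). For $0<x\le x_c$,*
$$
\mathbb P\bigl(\|\xi\|^2\ge p+\sqrt{\varkappa xp}\vee(\varkappa x)\bigr)\le 2e^{-x}. \tag{3.3}
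$$
*For $y\ge y_c$,*
$$
\begin{aligned}
\mathbb P(\|\xi\|\ge y)&\le 2\exp\{-x_c-g_c(y-y_c)\}\\
&\le 2\exp\{-g_cy/2-(p/2)\log(1-g_c/y)\}\\
&\le 2\exp\{-x_c-g_c(y-y_c)/2\}.
\end{aligned}\tag{3.4}
$$

This contains the original theorem for all $g$ and $p$. There, the event in (3.3) is intersected with $\{\|\xi\|\le y_c\}$, and the large deviation bounds are the last two lines of (3.4) with $8.4$ in place of $2$. The first line of (3.4) has twice the slope of the last.

## 4 A bound for a quadratic form

For general $B$, define $w_c$, $y_c$ and $m$ by (3.1) with $p=\operatorname{tr}(B^2)$, so that (3.2) still holds. As in the original, put
$$
\mu_c=m\wedge\tfrac23,\qquad g_c=g-\sqrt{\mu_cp},\qquad x_c=H(\mu_c,y_c).
$$
Define also
$$
K=6\vee\bigl(3y_c^2/g^2\bigr).
$$
By (3.2) we have $y_c^2\le p+g^2$ and $\mu_cy_c^2\le g^2$. Therefore
$$
K=6\ \text{ if } g^2\ge p,\qquad K\le 3+3p/g^2\ \text{ if } g^2<p,\qquad K\le 4/\mu_c\ \text{ always}. \tag{4.1}
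$$

**Theorem 4.1.** *Let $\xi$ satisfy (1.1), and let $B$ be symmetric with $\lambda_{\max}(B^2)=1$. For $0<x\le x_c$,*
$$
\mathbb P\bigl(\|B\xi\|^2\ge p+(2v\sqrt x)\vee(Kx)\bigr)\le 2e^{-x}. \tag{4.2}
$$
*For $y\ge y_c$,*
$$
\mathbb P(\|B\xi\|\ge y)\le 2\exp\{-x_c-\mu_cy_c(y-y_c)\}\le 2\exp\{-x_c-g_c(y-y_c)/2\}. \tag{4.3}
$$

Again the restriction to $\{\|B\xi\|\le y_c\}$ has been removed, and $8.4$ has become $2$. The original also writes $g_c$ as $gw_c/(1+w_c)$. By (3.2), this number equals $g-\sqrt{\mu_cp}$ if $m\le 2/3$ and is smaller otherwise, so (4.3) covers both readings.

## 5 The case of a small $g$

Theorem 4.1 of Spokoiny (2013) is printed with $6$ in place of $K$ for all $g$. The last paragraph of its proof, however, works with the constant $4/\mu_c$. This equals $6$ only when $w_c^2\ge2$, that is, when $g^2/p$ exceeds about $3.9$. By (4.1), our constant is never larger than $4/\mu_c$, and it equals $6$ already for $g^2\ge p$. The next result shows that its growth like $p/g^2$ cannot be avoided.

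**Proposition 5.1.** *Let $r>0$ and $0<K_0<2/r$. There exist a symmetric $B$ with $\lambda_{\max}(B^2)=1$, a vector $\xi$ satisfying (1.1) with $g^2=rp$, and $x\in(0,x_c)$ such that*
$$
\mathbb P\bigl(\|B\xi\|^2>p+(2v\sqrt x)\vee(K_0x),\ \|B\xi\|\le y_c\bigr)>2e^{-x}.
$$

In particular, the printed constant $6$ fails for every fixed ratio $g^2/p<1/3$. Theorem 4.1 establishes it whenever $y_c^2\le 2g^2$, which holds for $g^2/p\ge0.69$. We do not determine the exact threshold between these two values.

## Appendix

### A Proof of Lemma 2.1

(i) Here $H(\mu,\sqrt{p+u})=(p/2)\,\phi(u/p)$, where
$$
\phi(t)=t-\log(1+t)=\int_0^1\frac{t^2s}{1+ts}\,ds .
$$
The integral shows that $\phi(t)/t^2$ decreases and $\phi(t)/t$ increases, so $\phi(t)\ge\phi(1)(t^2\wedge t)$. Both $u^2/p$ and $u$ are at least $\varkappa x$. Hence $H\ge\varkappa\phi(1)x/2=3.3(1-\log2)\,x\ge x$.

(ii) For $0\le t\le1/2$,
$$
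-\log(1-t)-t\le \frac{t^2}2+\frac{t^3}{3(1-t)}\le\frac56t^2 .
$$
Since $\mu\le1/2$, this applies to each eigenvalue of $\mu B^2$. Using $\mu u=3x$ and $\mu^2v^2\le9x/4$, we get
$$
H(\mu,\sqrt{p+u})\ge\frac{\mu u}2-\frac5{24}\mu^2v^2\ge\frac32x-\frac{15}{32}x\ge x.\qquad\square
$$

### B Proof of Theorem 2.2

The argument rests on the following scalar inequality, in which $R$ may depend on $Z$ in any way.

**Lemma B.1.** *Let $Z$ be standard normal, and let $R$ be a positive random variable on the same probability space. For every $a\ge0$,*
$$
\mathbb E\exp\Bigl(\frac{aZ}R+\frac{R^2}2\Bigr)\ge\frac{e^a}2 .
$$

*Proof.* The case $a=0$ is clear, so let $a>0$. On the event $\{Z>0\}$,
$$
\frac{aZ}R+\frac{R^2}2+\frac{a^2}{2Z^2}\ \ge\ \frac{aZ}R+\frac{aR}Z\ \ge\ 2a .
$$
The expectation is therefore at least
$$
\frac1{\sqrt{2\pi}}\int_0^\infty\exp\Bigl(2a-\frac{a^2}{2z^2}-\frac{z^2}2\Bigr)dz=\frac{e^aJ}{\sqrt{2\pi}},\qquad J=\int_0^\infty e^{-(z-a/z)^2/2}\,dz .
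$$
This is the classical Cauchy–Schlömilch integral. The substitution $z\mapsto a/z$ shows that $J$ is unchanged when its integrand is multiplied by $a/z^2$. Adding the two forms and substituting $t=z-a/z$ gives
$$
2J=\int_0^\infty\Bigl(1+\frac a{z^2}\Bigr)e^{-(z-a/z)^2/2}\,dz=\int_{-\infty}^\infty e^{-t^2/2}\,dt=\sqrt{2\pi}.\qquad\square
$$

To prove the theorem, take $\varepsilon$ standard normal and independent of $\xi$. Since $B\ne0$, we have $B\varepsilon\ne0$ almost surely. Set
$$
\gamma=\lambda\,\frac{B\varepsilon}{\|B\varepsilon\|},\qquad R=\sqrt\mu\,\|B\varepsilon\|,\qquad a=\lambda\sqrt\mu\,\|B\xi\| .
$$
Then $\gamma^\top\xi=aZ/R$, where $Z=\varepsilon^\top B\xi/\|B\xi\|$ is standard normal given $\xi$. (If $B\xi=0$, take $Z=\varepsilon_1$.) Now
$$
\tfrac12\,\mathbb Ee^{a}\ \le\ \mathbb E\exp\bigl(\gamma^\top\xi+R^2/2\bigr)\ \le\ e^{\lambda^2/2}\,\mathbb Ee^{R^2/2}\ =\ e^{\lambda^2/2}\det(I-\mu B^2)^{-1/2}.
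$$
The first step is Lemma B.1, applied conditionally on $\xi$. The second is (1.1), applied conditionally on $\varepsilon$, which is allowed because $\|\gamma\|=\lambda\le g$. The third is (2.1). This proves (1.2).

For (2.2), choose $\lambda=\sqrt\mu\,y_0\le g$. Markov's inequality gives
$$
\mathbb P(\|B\xi\|\ge y)\le2\exp\bigl(-\mu y_0y+\mu y_0^2/2\bigr)\det(I-\mu B^2)^{-1/2},
$$
and the right side equals that of (2.2). $\square$

### C Proof of Theorem 3.1

By (3.2), $\mu_cy_c^2\le g^2$ and $\mu_cy_c=g_c$. So the first line of (3.4) is (2.2) with $\mu=\mu_c$ and $y_0=y_c$.

For the other two lines, let $f(y)=g_cy/2+(p/2)\log(1-g_c/y)$. Then $f(y_c)=x_c$. For $y\ge y_c$ we have $y(y-g_c)\ge y_c^2(1-\mu_c)=p$, and so
$$
f'(y)=\frac{g_c}2\Bigl(1+\frac p{y(y-g_c)}\Bigr)\in\bigl[g_c/2,\ g_c\bigr].
$$
Integrating from $y_c$ to $y$ completes the proof of (3.4).

For (3.3), take $u$ and $\mu$ as in Lemma 2.1(i), and put $y_0=\sqrt{p+u}$. If $y_0\ge y_c$, then (3.4) bounds the probability by $2e^{-x_c}\le2e^{-x}$. Otherwise $\mu y_0^2=u<y_c^2-p\le g^2$, and (2.2) with $y=y_0$ bounds it by $2e^{-H(\mu,y_0)}\le2e^{-x}$. $\square$

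### D Proof of Theorem 4.1

Since $\mu_cy_c^2\le my_c^2\le g^2$, the first inequality in (4.3) is (2.2) with $\mu=\mu_c$ and $y_0=y_c$. The second requires $g_c\le2\mu_cy_c$. If $\mu_c=m$, then $g_c=\mu_cy_c$ by (3.2). If $\mu_c=2/3<m$, then (3.2), $m<1$ and $\sqrt p\le y_c$ give
$$
g_c=my_c+\bigl(\sqrt m-\sqrt{2/3}\bigr)\sqrt p\le\tfrac43y_c=2\mu_cy_c .
$$

For (4.2), put $u=(2v\sqrt x)\vee(Kx)$, $\mu=3x/u$ and $y_0=\sqrt{p+u}$. If $y_0\ge y_c$, then (4.3) bounds the probability by $2e^{-x_c}\le2e^{-x}$. Otherwise $\mu y_0^2\le3y_c^2/K\le g^2$. Then (2.2) with $y=y_0$ and Lemma 2.1(ii) bound it by $2e^{-H(\mu,y_0)}\le2e^{-x}$. $\square$

### E Proof of Proposition 5.1

For a large integer $n$, let $B$ be diagonal, with one entry equal to $1$ and $n(n-1)$ entries equal to $n^{-1/2}$. Then $p=n$ and $v^2<4$. With $g^2=rn$, the numbers $w_c$ and $\mu_c$ depend only on $r$, and
$$
2x_c=\mu_c(1+w_c^2)n+\log(1-\mu_c)+n(n-1)\log(1-\mu_c/n)=\mu_cw_c^2\,n+O(1).
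$$
Fix $c$ with $r/2<c<1/K_0$. Then fix $\delta\in(0,w_c^2)$ with $2c\delta<\mu_cw_c^2$, and put $x=c\delta n$. For large $n$ we have $x<x_c$ and $(2v\sqrt x)\vee(K_0x)=K_0x$.

Let $\xi=\sqrt S\,\varepsilon$, where $S$ is independent of $\varepsilon$, equals $1+\delta$ with probability $q=\frac12e^{-\delta g^2/2}$, and equals $0$ otherwise. Then $\mathbb Ee^{\gamma^\top\xi}=\mathbb Ee^{tS}$ with $t=\|\gamma\|^2/2$. At $t=g^2/2$ and for large $n$,
$$
\mathbb Ee^{tS}\le1+e^t/2\le e^t .
$$
The function $t\mapsto\log\mathbb Ee^{tS}$ is convex and vanishes at $0$, so it is at most $t$ on all of $[0,g^2/2]$. Thus (1.1) holds.

The variable $\|B\varepsilon\|^2$ has mean $n$ and variance $v^2<4$. Hence, conditionally on $S=1+\delta$, the ratio $\|B\xi\|^2/n$ tends to $1+\delta$ in probability. This limit lies strictly between $(p+K_0x)/n=1+K_0c\delta$ and $y_c^2/n=1+w_c^2$. The probability in the proposition is therefore at least
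$$
(1-o(1))\,q=\bigl(\tfrac12-o(1)\bigr)e^{-r\delta n/2}.
$$
Since $c>r/2$, this exceeds $2e^{-c\delta n}=2e^{-x}$ for large $n$. $\square$
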